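# Surrogate Likelihoods Make EM Unstable for Mixtures of Plackett-Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

EM algorithms for mixtures of ranking models often replace the likelihood in the M-step by a cheaper surrogate. For a single Plackett-Luce (PL) model, a consistent surrogate costs only efficiency. Nguyen and Zhang (2023) suspected that inside EM it could cost more. We show that it can cost the entire basin of attraction. Suppose that a surrogate treats the items symmetrically and loses any efficiency at the uniform distribution. Then, on an open set of mixtures, the true parameter repels the iterates, even with infinite data. This covers every such objective built from proper sub-rankings. Among all symmetric weighted choice breakings on at least six items, we prove that the true likelihood is the only one that never repels. For pairwise surrogates two components suffice. Here we locate the onset of instability exactly and give an example in which the algorithm converges to a wrong answer. The phenomenon extends beyond rankings: in Gaussian and other product exponential-family mixtures, the weighted mean is the only regular coordinatewise M-step that never repels the truth.

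## 1 Introduction

Voters, customers and annotators seldom share one preference profile, and mixtures of Plackett-Luce models are a standard description of their rankings. A PL model on $n$ items has utilities $\theta\in\mathbb R^n$, defined up to a common shift. Put $w_i=e^{\theta_i}$ and $w(S)=\sum_{i\in S}w_i$. The ranking $\pi=(\pi_1\succ\dots\succ\pi_n)$ has probability

$$p_\theta(\pi)=\prod_{j=1}^{n}\frac{w_{\pi_j}}{w(\{\pi_j,\dots,\pi_n\})}.\tag{1}$$

Equivalently, $\pi$ sorts the variables $U_i=\theta_i+\epsilon_i$, where the $\epsilon_i$ are independent standard Gumbel variables. Standard normal noise gives the Thurstone model, whose probabilities we also write as $p_\theta$. Let $Y_{ij}=\mathbf 1[i\succ j]$, $P_{ij}(\theta)=\mathbb E_\theta Y_{ij}$ and $X_i=\sum_{j\ne i}Y_{ij}$.

**Problem Descriptions.** A mixture $G=(\beta,\theta^1,\dots,\theta^K)$ has positive weights summing to one and distribution $p_G=\sum_k\beta_kp_{\theta^k}$. We observe $m$ independent rankings from $p^*=p_{G^*}$. The E-step of EM computes the posterior probabilities

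$$q_k(\pi)=\beta_kp_{\theta^k}(\pi)/p_G(\pi).\tag{2}$$

The M-step then fits component $k$ to the data weighted by $q_k$. The exact M-step uses maximum likelihood, and a *surrogate* M-step uses another consistent estimator. With infinite data, $G^*$ is a fixed point in both cases. We ask which M-steps make it a stable one.

**Prior Works.** Gormley and Murphy (2008) fitted PL mixtures by likelihood-based EM. For a single model, faster estimators break each ranking into smaller comparisons. Examples are the generalized method of moments (GMM; Azari Soufiani et al. 2013) and composite marginal likelihood (CML; Zhao and Xia 2018). Such estimators are well understood (Khetan and Oh 2016; Han and Xu 2023). Placing them in the M-step gives EM-GMM and EM-CML (Zhao, Villamil, and Xia 2018; Zhao, Liu, and Xia 2022).

The closest work is that of Nguyen and Zhang (2023), who combine spectral initialization with a fast exact M-step, EM-LSR. They point out that EM-GMM and EM-CML optimize different objectives and may miss the maximum likelihood estimate even when well initialized. Their experiments show different final estimates. This leaves open whether the difference is a modest loss of efficiency or a failure of the method.

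Outside ranking, EM with an unbiased estimating equation as its M-step is called the expectation-solution algorithm (Rosen, Jiang, and Tanner 2000; Elashoff and Ryan 2004). We know of no earlier characterization of the M-steps that make it stable. The instability below differs from the bad local maxima of exact EM (Jin et al. 2016), which good initialization avoids. Our results do not concern composite-likelihood EM, which changes the E-step too (Gao and Song 2011), or direct moment matching (Zhao, Piech, and Xia 2016).

**Our Contributions.** We prove the following.

- In PL and Thurstone mixtures, any loss of efficiency at $\theta=0$ makes the truth repelling on an open set (Theorem 3.1).
- Among weighted choice breakings, the true likelihood is the only objective that never repels (Theorem 3.3).
- All pairwise M-steps fail on an explicit set of two-component mixtures that does not shrink with $n$ (Theorem 3.5). EM-CML can converge to a wrong limit from starting points arbitrarily close to the truth (Theorem 4.1).
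- In product exponential-family mixtures, stability characterizes maximum likelihood among coordinatewise M-steps (Theorem 3.6).

## 2 The Surrogate EM Algorithm

Section 2.1 defines the objectives, and Section 2.2 defines the iteration and its stability.

### 2.1 Surrogate Objectives

An *objective* is a function $\rho(\pi;\theta)$ that is smooth in $\theta$, invariant under common shifts of $\theta$, and has two further properties.

1. *Neutrality.* Relabeling the items in both $\pi$ and $\theta$ leaves $\rho$ unchanged.
2. *Consistency for one model.* For every $\theta$, $\mathbb E_\theta\nabla\rho(\pi;\theta)=0$, and $H(\theta)=-\mathbb E_\theta\nabla^2\rho(\pi;\theta)$ is positive definite on $\mathbf 1^\perp$.

We write $\psi=\nabla\rho$ and $s=\nabla\log p_\theta$. The algorithms compared by Nguyen and Zhang correspond to

$$\rho_{\rm exact}=\log p_\theta(\pi),\qquad \rho_{\rm CML}=\sum_{i\ne j}Y_{ij}\log P_{ij}(\theta),\qquad \rho_{\rm GMM}=-\sum_{i\ne j}\big(Y_{ij}-P_{ij}(\theta)\big)^2 .$$

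A *weighted choice breaking* is a PL objective of the form

$$\rho(\pi;\theta)=\sum_{S\subseteq[n]}\sum_{i\in S}\omega_\pi(i,S)\log\frac{w_i}{w(S)},\tag{3}$$

with real coefficients $\omega_\pi(i,S)$. This class contains the likelihood, consistent position-dependent pairwise breakings, marginal likelihoods of any order, top-$\ell$ and position-weighted likelihoods, and their positive combinations.

### 2.2 Iterative Refinement and Its Stability

> **Algorithm 1: Surrogate EM**
>
> **Input:** The empirical distribution $\nu$ of the rankings, an objective $\rho$ and an initial mixture.
>
> **Repeat:**
> 1. Compute $q_1,\dots,q_K$ by (2).
> 2. Set $\theta^k\leftarrow\arg\max_\theta\mathbb E_\nu[q_k(\pi)\rho(\pi;\theta)]$ for each $k$.
> 3. If the weights are estimated, set $\beta_k\leftarrow\mathbb E_\nu q_k$. If they are known, keep $\beta=\beta^*$.

Let $\Phi_\nu$ denote one iteration. For $(G,\nu)$ near $(G^*,p^*)$, the implicit function theorem gives a unique local maximizer near $\theta^{*k}$, and it is smooth in $(G,\nu)$. Step 2 refers to this maximizer. For the three objectives above it is also the global one.

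Let $J$ be the Jacobian of $\Phi_{p^*}$ at $G^*$, and put $A=I-J$. We call $G^*$ **repelling** if $A$ has an eigenvalue with negative real part. This is an open condition on $G^*$.

**Proposition 2.1.**

(a) *If $G^*$ is repelling, it has a neighborhood $\mathcal U$, independent of $m$, with the following property. Almost surely, for all large $m$, the iterates leave $\mathcal U$ from Lebesgue-almost every starting point in $\mathcal U$.*

(b) *For the exact M-step, no mixture is repelling. If the Fisher information at $G^*$ is nonsingular, then almost surely, for all large $m$, the iterates converge linearly from a fixed neighborhood of $G^*$. Their limit has error $O_P(m^{-1/2})$. When $n\ge4K-2$, the information is nonsingular at almost every $G^*$.*

**Remarks.** The dynamical assertions are standard, and the local analysis of exact EM goes back to Dempster, Laird, and Rubin (1977). Damping does not help at a repelling point, since $I-\eta A$ has spectral radius above one for every step size $\eta>0$.

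**Intuition behind the instability.** Place three components at distance $\delta$ from a common center, and rotate the triangle they form. The rotation preserves the first two moments of the mixing distribution, so $p_G$ responds at order $\delta^2$. Exact EM multiplies this response by itself and obtains a nonnegative eigenvalue of order $\delta^4$. An inefficient estimating equation responds already at order $\delta$. Its eigenvalue then has order $\delta^3$, and changes sign with $\delta$. A fourth component ensures that the coefficient of $\delta^3$ is nonzero.

## 3 Theoretical Analysis

Section 3.1 treats general objectives, Section 3.2 pairwise ones, and Section 3.3 mixtures outside ranking. Unless stated otherwise, each result holds with known weights and with estimated weights. The proofs are in the appendices.

### 3.1 General Surrogates

Call $\rho$ *efficient at zero* if $\psi(\cdot\,;0)$ is a scalar multiple of $s(\cdot\,;0)$. By neutrality, this holds exactly when the single-model estimator attains the Cramér–Rao bound asymptotically at $\theta=0$.

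**Theorem 3.1.** *Consider the PL or Thurstone model with $n\ge3$ and $K\ge4$. Let $\rho$ be an objective that is not efficient at zero. Then every neighborhood of the point $\beta=\mathbf 1/K$, $\theta^1=\dots=\theta^K=0$ contains a nonempty open set of repelling mixtures.*

The size of the efficiency loss plays no role. In particular, no order of rank breaking short of the full ranking is enough.

**Corollary 3.2.** *For the PL model, the conclusion of Theorem 3.1 holds for every objective of the form $\sum_{S\subsetneq[n]}\rho_S(\pi|_S;\theta)$. Here $\pi|_S$ is the induced ranking of $S$, and the $\rho_S$ are arbitrary smooth functions.*

A combination of breakings can be efficient at zero without being the likelihood. The next theorem rules out these combinations as well.

**Theorem 3.3.** *Fix $n\ge6$ and $K\ge4$, and let $\rho$ be a weighted choice breaking. No $K$-component PL mixture is repelling if and only if $\rho=c\log p_\theta$ for some $c>0$, up to an additive constant.*

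Within class (3), therefore, the exact M-step of EM-LSR is necessary for a general local convergence guarantee.

### 3.2 Pairwise Surrogates

Theorem 3.1 uses components that are close together. For pairwise surrogates the unstable region is explicit and does not shrink with $n$.

**Proposition 3.4.** *Let $n\ge3$ and $1<u<2$. The equally weighted PL mixture with $\theta^k=(\log u)e_k$, $k=1,2,3$, is repelling for EM-CML.*

A *pairwise M-step* is any smooth rule that reads only the weighted pairwise frequencies and returns $\theta$ when they equal $(P_{ij}(\theta))$. It need not maximize an objective. Examples are CML, GMM and least squares on the pairwise logits.

Let $\mathcal F$ be the family of two-component PL mixtures with $\theta^k=(\log u_k)e_1$ and $u_1\ne u_2$. Zhao, Piech, and Xia (2016) used components of this form to study non-identifiability.

**Theorem 3.5.** *Let $n\ge4$ and $G^*\in\mathcal F$, and suppose that the weights are estimated. For every pairwise M-step the following hold.*

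(a) *If $|u_1^*-u_2^*|<1$, then $G^*$ is repelling, although its Fisher information is nonsingular.*

(b) *Every fixed point of $\Phi_{p^*}$ in $\mathcal F$ either equals $G^*$ up to labels or satisfies $|u_1-u_2|=1$.*

Thus pairwise EM has a resolution limit. If the true gap is below one, the truth repels, and every other fixed point in $\mathcal F$ reports a gap of exactly one.

In the generative model of Nguyen and Zhang, take two components and one informative item, so that $\log u_1$ and $\log u_2$ are independent standard normals. Part (a) applies whenever both are negative. It therefore applies with probability at least $1/4$, for every $n\ge4$.

Separation in total variation gives no protection. As $n\to\infty$, $X_1/(n-1)$ converges in law to $\mathrm{Beta}(u,1)$. So the components $u_1=\varepsilon^2$ and $u_2=\varepsilon$ are almost mutually singular for small $\varepsilon$ and large $n$, yet (a) applies to them.

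### 3.3 Beyond Rankings

Let $f_\theta(x)=e^{\theta x-\Lambda(\theta)}$ be an exponential family on $\mathbb R$, with $\theta$ in an open interval and at least three support points. Consider mixtures of the products $f_{\theta_1}\otimes f_{\theta_2}\otimes f_{\theta_3}$.

A *regular coordinatewise M-step* solves $\mathbb E_\nu[q_k\,\psi(x_i,\theta_i^k)]=0$ separately for each $i$ and $k$. We require that $\mathbb E_\theta\psi(x,\theta)=0$ and $\mathbb E_\theta[x\psi(x,\theta)]>0$. We also require that $\psi$ be $C^1$ in $\theta$, with $|\psi|+|\partial_\theta\psi|$ bounded by a polynomial in $|x|$, locally uniformly in $\theta$.

**Theorem 3.6.** *For a regular coordinatewise M-step, no four-component mixture is repelling if and only if $\psi(\cdot,\theta)$ is almost everywhere affine for every $\theta$. In that case the M-step is maximum likelihood.*

For example, take Gaussian mixtures in $\mathbb R^3$ with identity covariance. Replacing the weighted mean by Tukey's biweight in each coordinate makes the truth repelling on an open set, for any tuning constant and with no contamination in the data.

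## 4 A Worked Example

Leaving a neighborhood of the truth does not by itself imply convergence to a wrong answer. The following example shows that this happens.

**Theorem 4.1.** *Run EM-CML with estimated weights and $n=4$. Let $G_\varepsilon\in\mathcal F$ have equal weights and $(u_1,u_2)=(1,2-\varepsilon)$, and take it as the truth. For all small $\varepsilon>0$, the population iteration has a fixed point $\hat G_\varepsilon\in\mathcal F$ with $\hat u_2-\hat u_1=1$ that is attracting in the full parameter space. Its open basin contains points arbitrarily close to $G_\varepsilon$.*

*From any fixed starting point in this basin, almost surely, the sample iteration converges for all large $m$, and its limit tends to $\hat G_\varepsilon$ as $m\to\infty$.*

The proof rests on the spectrum of $J$ at $\varepsilon=0$, which Appendix C.3 computes from rational data.

| Perturbations | Eigenvalues of $J$ |
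|---|---|
| Tangent to $\mathcal F$ | $1$, $\ \approx0.944$, $\ 0$ |
| Contrasts among items 2, 3, 4 | $\approx0.962$ (twice), $\ 0$ (twice) |

On the same data, exact EM is consistent from a whole neighborhood of the truth, by Proposition 2.1(b) and Theorem 3.5(a).

## 5 Conclusion

An estimator that is consistent for one component need not give an EM algorithm with a basin of attraction at the truth. Among weighted choice breakings, and among coordinatewise rules for exponential families, only maximum likelihood avoids repulsion everywhere.

Two questions remain open. We do not classify objectives that are efficient at zero and lie outside (3), or objectives that are not neutral. We also do not determine how much of the parameter space is repelling when many items are informative.

## Appendix A: Preliminaries

### A.1 Linearization

An index $k$ on $p,s,\psi,H$ or $\mathbb E$ refers to the true component $k$. Describe a perturbation of $G^*$ by $d\beta_k=\beta_k\alpha_k$ and $d\theta^k=v_k\in\mathbf 1^\perp$. Put

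$$t_k=\alpha_k+s^k\cdot v_k,\qquad \bar t=\sum_kq_kt_k=dp_G/p^*.$$

**Lemma A.1.** *The $k$-th block of $A(\alpha,v)$ is*

$$\big(\mathbb E_k\bar t,\ \ H_k^{-1}\mathbb E_k[\bar t\,\psi^k]\big).\tag{4}$$

*With known weights, set $\alpha=0$ and omit the first entry.*

*Proof.* Differentiating (2) gives $dq_k=q_k(t_k-\bar t)$. Also $p^*q_k=\beta_kp_k$. The new relative change of weight is therefore $\mathbb E_k[t_k-\bar t]=\alpha_k-\mathbb E_k\bar t$.

The M-step solves $\mathbb E_{p^*}[q_k\psi(\pi;\theta)]=0$. So the new perturbation $v_k^+$ satisfies $H_kv_k^+=\mathbb E_k[(t_k-\bar t)\psi^k]$. Differentiating $\mathbb E_\theta\psi=0$ gives $\mathbb E_\theta[\psi s^\top]=H$, and hence $\mathbb E_k[t_k\psi^k]=H_kv_k$. ∎

The proof uses only that the M-step solves an unbiased estimating equation with invertible $H$.

### A.2 Proof of Proposition 2.1

(a) Let $E_+\ne\{0\}$ be the spectral subspace of $J$ for eigenvalues of modulus above one, and let $E_-$ be the complementary one. Choose norms and constants $a>b>1$ such that $|Jx|\ge a|x|$ on $E_+$ and $|Jy|\le b|y|$ on $E_-$. Use the maximum norm on $E_+\oplus E_-$.

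Take $\epsilon<(a-b)/2$. On a small closed ball $\mathcal U$, and for all $\nu$ near $p^*$, the map $\Phi_\nu-J$ is $\epsilon$-Lipschitz. Suppose that two orbits stay in $\mathcal U$ and initially differ by a nonzero vector of $E_+$. By induction their difference $(x,y)$ satisfies $|y|\le|x|$, and $|x|$ grows by a factor of at least $a-\epsilon>1$ at each step. This is impossible in a bounded set.

The closed set of points whose orbits stay in $\mathcal U$ thus meets each translate of $E_+$ at most once. It is null by Fubini's theorem. Finally, $\nu\to p^*$ almost surely.

(b) For $\psi=s$, use the inner product $\sum_k\beta_k\mathbb E_k[t_kt_k']$. By (4), the bilinear form of $A$ is $\mathbb E_{p^*}[\bar t\,\bar t']$. So $A$ is self-adjoint, and Jensen's inequality puts its spectrum in $[0,1]$. Zero is an eigenvalue exactly when the Fisher information is singular. Otherwise $\Phi_\nu$ is a contraction of a small ball for $\nu$ near $p^*$, and its fixed point is within $O(\|\nu-p^*\|)$ of $G^*$.

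For almost every $G^*$, we have $P_e(\theta^k)\ne P_e(\theta^l)$ for all item pairs $e$ and all $k\ne l$. Suppose that $\bar t=0$, and fix $k$ and a pair $e_0$. Since $n\ge4K-2$, we can choose pairs $e_l,e_l'$ for $l\ne k$, disjoint from each other and from $e_0$. Comparisons on disjoint pairs are independent. Hence both

$$g(\theta)=\prod_{l\ne k}\big(P_{e_l}(\theta)-P_{e_l}(\theta^l)\big)\big(P_{e_l'}(\theta)-P_{e_l'}(\theta^l)\big)$$

and $gP_{e_0}$ are expectations of functions of $\pi$. Both vanish to second order at each $\theta^l$ with $l\ne k$, and $g(\theta^k)\ne0$. Testing $dp_G=0$ against them gives, at $\theta^k$,

$$\alpha_kg+\partial_{v_k}g=0,\qquad g\,\partial_{v_k}P_{e_0}=0.$$

As $e_0$ is arbitrary, $v_k=0$, and then $\alpha_k=0$. ∎

## Appendix B: General Surrogates

We first isolate one eigenvalue of $A$ by symmetry, as is customary in equivariant bifurcation theory (Golubitsky, Stewart, and Schaeffer 1988). We then show that its nonnegativity forces a pointwise identity on $\psi$, and finally solve that identity.

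For vectors indexed by items, define

$$[x,y]=\det\begin{pmatrix}1&1&1\\x_1&x_2&x_3\\y_1&y_2&y_3\end{pmatrix}=\sum_{\rm cyc}x_1(y_2-y_3)=(x_1-x_2)(y_2-y_3)-(x_2-x_3)(y_1-y_2).$$

If $y_1>y_2>y_3$, then $[\varphi(y),y]$ is positive for strictly convex $\varphi$ and negative for strictly concave $\varphi$. Call $\theta$ *tied* if $\theta_1=\theta_2=\theta_3$. Let $\mathcal O$ be the set of rankings with $1\succ2\succ3$.

### B.1 The Rotation Eigenvalue

Fix tied vectors $\theta^\circ,\theta^\bullet$ and $\delta\ne0$. For $k=1,2,3$, let $\theta^k=\theta^\circ+\delta e_k$ have weight $(1-\gamma)/3$. Let the remaining components equal $\theta^\bullet$ and share the weight $\gamma$ equally. When $K=3$, take $\gamma=0$.

Define a perturbation by $v_1=e_2-e_3$, $v_2=e_3-e_1$ and $v_3=e_1-e_2$, with all other $v_k$ and all $\alpha_k$ zero. Put

$$V_\delta(\pi)=\sum_{k=1}^3p_k(\pi)\,s^k(\pi)\cdot v_k,\qquad C_\delta(\pi)=\sum_{k=1}^3p_k(\pi)\,\psi^k(\pi)\cdot v_k.$$

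**Lemma B.1.** *This perturbation is an eigenvector of $A$ with eigenvalue*

$$\lambda=\frac{2(1-\gamma)}{3h}\sum_{\pi\in\mathcal O}\frac{C_\delta(\pi)V_\delta(\pi)}{p^*(\pi)},\qquad h=v_1^\top H_1v_1>0.\tag{5}$$

*Proof.* Let $S_3$ permute items $1,2,3$ and components $1,2,3$ simultaneously. This action fixes $G^*$ and, by neutrality, commutes with $A$.

Consider a perturbation that every transposition negates. The transposition $(23)$ fixes component 1. It forces $\alpha_1=0$ and makes $v_1$ a multiple of $e_2-e_3$. Cyclic symmetry then determines components 2 and 3. For $k\ge4$, all transpositions fix component $k$, which forces $\alpha_k=0$ and $v_k=0$. These perturbations therefore form the line spanned by $v$, and $A$ preserves that line.

Here $\bar t=(1-\gamma)V_\delta/(3p^*)$. By (4), $\lambda h=\mathbb E_k[\bar t\,\psi^k\cdot v_k]$ for $k=1,2,3$. Sum over $k$. Both $C_\delta$ and $V_\delta$ change sign under transpositions, so the sum over all rankings is six times the sum over $\mathcal O$. ∎

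**Lemma B.2.** *For $\pi\in\mathcal O$ we have $V_\delta(\pi)>0$. As $\delta\to0$,*

$$V_\delta(\pi)=\tfrac12\delta^2V(\pi)+O(\delta^3),\qquad C_\delta(\pi)=\delta\,p_{\theta^\circ}(\pi)\,[s,\psi](\pi;\theta^\circ)+O(\delta^2),$$

*where $V(\pi)>0$.*

*Proof.* We express ranking probabilities through the latent utilities, following Hoeffding (1951). Under $\theta^\circ$, let $z_i$ be the score of $U_i$. It equals $1-e^{-\epsilon_i}$ for PL and $\epsilon_i$ for Thurstone. On rankings in $\mathcal O$ we have $z_1>z_2>z_3$.

The likelihood ratio for raising $\theta_i$ by $\delta$ is $\ell_i=c_\delta e^{\tau z_i}$, with $c_\delta=1+O(\delta)$ positive. Here $\tau=e^\delta-1$ for PL and $\tau=\delta$ for Thurstone. Consequently

$$V_\delta(\pi)=\mathbb E_{\theta^\circ}\big(\mathbf 1[\text{the ranking is }\pi]\,[\ell,z]\big),$$

which is positive by convexity. Expand $\ell$ in $\tau$, as the exponential moments of $z$ allow. The constant and linear terms vanish in the bracket. The quadratic term contains $[z^2,z]=(z_1-z_2)(z_2-z_3)(z_1-z_3)>0$. This proves the claims about $V_\delta$.

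In $C_\delta$, the constant term vanishes because $v_1+v_2+v_3=0$. The coefficient of $\delta$ is

$$p_{\theta^\circ}\sum_{\rm cyc}\big(s_1(\psi_2-\psi_3)+\partial_1\partial_2\rho-\partial_1\partial_3\rho\big).$$

The second derivatives cancel by symmetry of the Hessian. ∎

### B.2 A Pointwise Obstruction

**Lemma B.3.** *Let $K\ge4$. Suppose that $[s,\psi](\pi;\theta^\circ)\ne0$ for some tied $\theta^\circ$ and some $\pi$. Then there are repelling mixtures arbitrarily close to $(\mathbf 1/K,\theta^\circ,\dots,\theta^\circ)$.*

*Proof.* By neutrality we may take $\pi\in\mathcal O$. Put $r(\pi)=p_{\theta^\bullet}(\pi)/p_{\theta^\circ}(\pi)$. Lemmas B.1 and B.2 give $\lambda=c\,\delta^3F(\gamma)+O(\delta^4)$, where $c>0$ and

$$F(\gamma)=\sum_{\pi\in\mathcal O}\frac{[s,\psi](\pi;\theta^\circ)\,V(\pi)}{1+\gamma(r(\pi)-1)}.$$

We claim that the numbers $r(\pi)$, $\pi\in\mathcal O$, are distinct for a dense set of tied $\theta^\bullet$. This is trivial for $n=3$. For $n\ge4$, by analyticity it suffices to show that distinct $\pi,\pi'\in\mathcal O$ cannot satisfy $p_\theta(\pi)=c'p_\theta(\pi')$ for all tied $\theta$.

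Suppose that they do, and fix $\theta_1=\theta_2=\theta_3=0$. The laws of $(U_4,\dots,U_n)$ form a complete exponential family. So the conditional probabilities of $\pi$ and $\pi'$ given these variables are proportional almost everywhere.

The conditional probability of $\pi$ is zero unless $U_4,\dots,U_n$ are ordered as in $\pi$. In that case it equals $\prod_jg_j^{n_j}/n_j!$. Here $g_j$ is the noise probability of the $j$-th interval cut out by $U_4,\dots,U_n$, and $\pi$ puts $n_j$ of the items $1,2,3$ in that interval. The vector $(g_j)$ ranges over an open simplex, on which distinct cubic monomials are not proportional. Hence $\pi=\pi'$, proving the claim.

Choose such a $\theta^\bullet$ near $\theta^\circ$. The functions $\gamma\mapsto1/(1+\gamma(r(\pi)-1))$ are linearly independent, and $V>0$. So $F$ is a nonzero rational function. Choose $\gamma$ near $(K-3)/K$ with $F(\gamma)\ne0$. Then $\lambda<0$ for every small $\delta$ whose sign is opposite to that of $F(\gamma)$. ∎

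### B.3 Proofs of Theorem 3.1 and Corollary 3.2

By neutrality, $\psi_i(\pi;0)=g(X_i)$ and $s_i(\pi;0)=\sigma(X_i)$ for functions $g,\sigma$ on $\{0,\dots,N\}$, where $N=n-1$. Both functions sum to zero, by shift invariance. Since $s_i=\mathbb E_0[z_i\mid\pi]$, the function $\sigma$ is strictly increasing.

If $[s,\psi](\pi;0)=0$ for every $\pi$, then all the points $(\sigma(x),g(x))$ are collinear. Hence $g=c\sigma$, and $\rho$ is efficient at zero. Otherwise Lemma B.3 applies with $\theta^\circ=0$. Since being repelling is an open condition, Theorem 3.1 follows.

For the corollary, write $g(x)=\mathbb E_0[\psi_1\mid X_1=x]$. A set $S$ that omits item 1 contributes a constant. Now let $1\in S$ and $|S|=d+1\le N$. Given $X_1=x$, item 1 beats exactly $j$ members of $S$ with probability $\binom xj\binom{N-x}{d-j}/\binom Nd$. The other members of $S$ are in uniformly random order. So $g$ is a polynomial of degree at most $N-1$, and its $N$-th difference vanishes.

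For PL, (1) gives $\sigma(x+1)-\sigma(x)=1/(x+1)$. The $N$-th difference of $\sigma$ is therefore $(-1)^{N-1}/N\ne0$. Thus $g=c\sigma$ would force $c=0$, contradicting the positive definiteness of $H(0)=\mathbb E_0[\psi s^\top]$. ∎

### B.4 Proof of Theorem 3.3

Sufficiency is Proposition 2.1(b). Suppose that no mixture is repelling. By Lemma B.3 and neutrality, $[s,\psi]$ vanishes on any three items with equal utilities.

By neutrality it is enough to consider $\pi=(1\succ\dots\succ n)$. Write

$$\rho=-\sum_{S\ne\emptyset}d_S\log w(S).$$

Call $\{j,\dots,n\}$ a *suffix*, and let $W_j$ be its weight. Then $s_i=1-w_i\sum_{j\le i}1/W_j$.

**Step 1: Three consecutive items.** Let $a,b,c$ be consecutive items, called a *window*, with common weight $t$. Let $Z$ be the set of items below $c$, and put $R=w(Z)$. Then $s_a-s_b=t/(2t+R)$ and $s_b-s_c=t/(t+R)$. For $B$ disjoint from the window, writing unions by juxtaposition, put

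$$x_B=d_{aB}-d_{bB},\quad x_B'=d_{acB}-d_{bcB},\quad y_B=d_{bB}-d_{cB},\quad y_B'=d_{abB}-d_{acB}.$$

The vanishing of the bracket is the rational identity

$$(2t+R)\sum_B\Big(\frac{x_B}{t+w(B)}+\frac{x_B'}{2t+w(B)}\Big)=(t+R)\sum_B\Big(\frac{y_B}{t+w(B)}+\frac{y_B'}{2t+w(B)}\Big).\tag{6}$$

For $B\ne\emptyset$, the residues in $t$ give

$$(R-2w(B))\,x_B=(R-w(B))\,y_B,\qquad (R-w(B))\,x_B'=\big(R-\tfrac12w(B)\big)\,y_B'.$$

There are three cases.

- If $Z\ne\emptyset$ and $B\ne Z$, all four numbers vanish.
- If $B=Z$, then $x_B=y_B'=0$.
- If $Z=\emptyset$, then $y_B=2x_B$ and $y_B'=2x_B'$.

**Step 2: Sets that are not suffixes.** A *move* takes a set $S$ with $|S|\ge2$ and replaces some $i\in S$ by $i+1\notin S$. Consider only moves whose result is not a suffix.

By the first two cases, such a move preserves $d_S$ if some window contains $i$ and $i+1$, omits $n$, and does not contain all of $S$. For $i\le n-2$, such a window exists except for the moves $\{1,3\}\to\{2,3\}$ and $\{n-3,n-2\}\to\{n-3,n-1\}$. For $i=n-1$, the third case reduces the move to one with $i=n-2$. This adds only the exceptions $\{n-3,n-1\}\to\{n-3,n\}$ and $\{n-2,n-1\}\to\{n-2,n\}$.

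For $j\ge3$, every non-suffix set of size $j$ is reached from $\{1,\dots,j\}$ by moves that preserve $d_S$. The same is true of pairs. Move $\{1,2\}$ to $\{1,l\}$, and for $l\ge4$ continue to $\{i,l\}$. The remaining pair $\{2,3\}$ is joined to $\{2,4\}$ by a move that is not exceptional, since $n\ge6$.

So $d_S$ depends only on $|S|$ among non-suffix sets with $|S|\ge2$. A symmetric function of $\theta$ has equal derivatives at items of equal utility, so it does not affect the bracket. After subtracting one, only the singletons and the suffixes of sizes $2,\dots,n-1$ remain. Denote their coefficients by $d_i$ and $c_2,\dots,c_{n-1}$.

**Step 3: The remaining coefficients.** For a window with $|Z|=z\ge1$, (6) now reads

$$(2t+R)(d_a-d_b)/t-c_{z+2}=(t+R)(d_b-d_c)/t-c_{z+1}.$$

Hence $d_i-d_{i+1}$ equals a constant $\kappa$ for $i\le n-2$, and $c_{j+1}-c_j=\kappa$. The last window gives $d_{n-1}-d_n=2\kappa-c_2$. Thus $(\kappa,c_2)$ determines $\rho$ up to a symmetric function.

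The log-likelihood has $(\kappa,c_2)=(0,1)$. The function

$$\rho_1=\sum_ii\,\theta_i-\sum_{j=1}^n(n-j+1)\log W_j$$

satisfies the same relations with $(\kappa,c_2)=(1,2)$. Therefore $\rho=c\log p_\theta+\kappa\rho_1+\chi(\theta)$, with $\chi$ symmetric.

**Step 4: A non-consecutive triple.** Set $w_3=2$ and all other weights to 1. For $\psi=\nabla\rho_1$,

$$\psi_1-\psi_2=-\frac1{W_2},\quad \psi_2-\psi_4=-\frac1{W_3},\quad s_1-s_2=\frac1{W_2},\quad s_2-s_4=\frac1{W_3}+\frac1{W_4}.$$

The bracket on items $1,2,4$ equals $1/(W_2W_4)\ne0$, so $\kappa=0$. By neutrality, $\rho=c\log p_\theta+\chi(\theta)$ for every ranking. Finally, $\mathbb E_\theta\psi=0$ makes $\chi$ constant, and positive definiteness of $H$ gives $c>0$. ∎

## Appendix C: Pairwise Surrogates

Let $N=n-1$ and $X=X_1$. Under $\theta=(\log u)e_1$, formula (1) shows that the ranking is uniform given $X$. The law and mean of $X$ are

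$$f_u(x)=\frac{u\,N!}{\Gamma(N+u+1)}\cdot\frac{\Gamma(x+u)}{x!},\qquad\mu(u)=\frac{Nu}{u+1}.$$

Write $\dot f_u=\partial_uf_u$. Since $(x+u)f_u(x)$ is proportional to $f_{u+1}(x)$,

$$(x-\mu(u))f_u(x)=(u+\mu(u))\big(f_{u+1}(x)-f_u(x)\big).\tag{7}$$

This unit shift is the source of the threshold in Theorem 3.5.

### C.1 Proof of Proposition 3.4

Apply Lemma B.1 with $K=3$, $\theta^\circ=0$ and $\delta=\log u$. For CML, $\psi_i=X_i-\mathbb E_\theta X_i$. So $C_\delta$ is a positive multiple of $[(\varphi(X_i))_i,(X_i)_i]$, where $\varphi(x)=\Gamma(x+u)/x!$.

The second difference of $\varphi$ is $(u-1)(u-2)\Gamma(x+u)/(x+2)!$, which is negative for $1<u<2$. Hence $C_\delta<0<V_\delta$ on $\mathcal O$, and (5) gives $\lambda<0$. ∎

### C.2 Proof of Theorem 3.5

We use total positivity, a classical tool for mixtures (Karlin 1968; Lindsay 1995).

**Lemma C.1.** *Let $x_1<\dots<x_d$ lie in $\{0,\dots,N\}$. Let $0<a_1\le\dots\le a_d$, with no value occurring more than twice. Form the matrix $(f_{a_j}(x_i))$, using $\dot f$ for the second occurrence of a value. Its determinant is positive.*

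*Proof.* Positive rescalings and column operations replace $f_a(x)$ by $\Gamma(x+a)=\int_0^\infty y^xy^ae^{-y}\,dy/y$. By the integral Cauchy–Binet formula, the determinant is the integral of $\det(y_l^{x_i})\det(y_l^{a_j})$ over $y_1<\dots<y_d$, against a positive density. For distinct exponents both factors are generalized Vandermonde determinants, and are positive.

A repeated exponent introduces a column $y^a\log y$. The second factor is then nonnegative, as a limit of divided differences. It is not identically zero, because its columns are linearly independent functions. ∎

**The iteration on $\mathcal F$.** If $G,G^*\in\mathcal F$, the weighted data are symmetric in items $2,\dots,n$. Their pairwise frequencies are then exactly those of some $(\log u)e_1$. Every pairwise M-step therefore preserves this form and performs the update

$$\beta_k^+=\mathbb E_{p^*}q_k,\qquad\mu(u_k^+)=\mathbb E_{p^*}[q_kX]\,/\,\mathbb E_{p^*}q_k.\tag{8}$$

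Eigenvalues of the linearization of (8) are thus eigenvalues of the full linearization. It is convenient to allow unnormalized weights. This gives a $4\times4$ matrix $A_0$ of the form (4), with $\psi=X-\mu(u)$ and $H=\mu'(u)>0$. It adds only the eigenvalue 1, because (8) always returns weights that sum to one.

**Part (a).** Drop the stars on the true parameters, and let $u_1<u_2$. Let $f^*$ be the true law of $X$, and put $\langle g,g'\rangle=\sum_xg(x)g'(x)/f^*(x)$. By (4), (7) and row operations, $\det A_0$ is a positive multiple of the determinant of the inner products between

$$(f_{u_1},f_{u_1+1},f_{u_2},f_{u_2+1})\quad\text{and}\quad(f_{u_1},\dot f_{u_1},f_{u_2},\dot f_{u_2}).$$

Expand this determinant by Cauchy–Binet; the sum is nonempty since $n\ge4$. By Lemma C.1, all maximal minors of the second list are positive. Those of the first list are positive when $u_2>u_1+1$. They are negative when $u_2<u_1+1$, since one transposition then sorts the list.

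Subtract the second function of the first list from the third, and divide by $u_2-u_1-1$. The resulting minors are positive in both regimes, and Lemma C.1 shows that they have positive limits at $u_2=u_1+1$. Hence

$$\det A_0=(u_2-u_1-1)\times(\text{a positive continuous function}).\tag{9}$$

A real matrix with negative determinant has a negative eigenvalue. So $G^*$ is repelling when the gap is below one.

For the information, suppose that $dp_G=0$. Take distinct $i,j,l\ge2$, and test against $Y_{ij}-\frac12$ and $(Y_{ij}-\frac12)Y_{1l}$. This gives

$$\sum_k\beta_k(v_{k,i}-v_{k,j})=0,\qquad\sum_k\beta_k\frac{u_k}{u_k+1}(v_{k,i}-v_{k,j})=0.$$

As $u_1\ne u_2$, each $v_k$ is constant on items $2,\dots,n$. The perturbation is thus tangent to $\mathcal F$. It vanishes because $f_{u_1},\dot f_{u_1},f_{u_2},\dot f_{u_2}$ are linearly independent.

**Part (b).** Let $G\in\mathcal F$ give $X$ the law $f$. By (7) and (8), $G$ is a fixed point exactly when

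$$\sum_xf_a(x)\,\frac{f^*(x)-f(x)}{f(x)}=0\qquad\text{for }a\in\{u_1,\,u_1+1,\,u_2,\,u_2+1\}.\tag{10}$$

If $|u_1-u_2|\ne1$, these four values are distinct. Write $f^*-f$ as a linear combination of four distinct functions $f_b$, allowing zero coefficients. By Cauchy–Binet and Lemma C.1, (10) is a nonsingular linear system for the coefficients. They all vanish, so $G=G^*$ up to labels. ∎

### C.3 Proof of Theorem 4.1

**The spectrum at $\varepsilon=0$.** Here $f_1(x)=1/4$, $f_2(x)=(x+1)/10$ and $f^*=(7,9,11,13)/40$. After one step of (8), the total weight and the mean of $X$ equal their true values. So $A_0$ has eigenvalue 1 at least twice. By (9) it also has eigenvalue 0. Its fourth eigenvalue is $\operatorname{tr}A_0-2$, where by (4)

$$\operatorname{tr}A_0=\sum_{k=1}^2\sum_xf_k(x)q_k(x)\xi_k(x),\qquad\xi_u(x)=1+\frac{x-\mu(u)}{\mu'(u)}\Big(\frac1u-\sum_{j=x}^3\frac1{j+u}\Big).$$

| $x$ | 0 | 1 | 2 | 3 |
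|---|---|---|---|---|
| $q_2=1-q_1$ | 2/7 | 4/9 | 6/11 | 8/13 |
| $\xi_1$ | 19/6 | 19/18 | 23/18 | 5/2 |
| $\xi_2$ | 57/10 | 37/20 | 1 | 19/10 |
| $144\,\tilde f_1$ | 15 | 53 | 49 | 27 |
| $700\,\tilde f_2$ | 21 | 184 | 279 | 216 |

The first three rows give $\operatorname{tr}A_0-2=0.056\ldots$

The other four directions split into two planes, $v_k=y_k(e_2-e_3)$ and $v_k=y_k(e_3-e_4)$. By symmetry, $A$ preserves each plane and acts on both by the same matrix $M$. Put $D=X_2-X_3$, $\zeta_k=s^k_2-s^k_3$ and $h_k=\mathbb E_k[D\zeta_k]$. Then (4) gives $M_{kl}=\mathbb E_k[q_l\zeta_lD]/h_k$. Since $\sum_k\beta_kh_kM_{kl}=\beta_lh_l$, one eigenvalue of $M$ is 1. The other is

$$\operatorname{tr}M-1=\sum_xq_2(x)\big(\tilde f_2(x)-\tilde f_1(x)\big),$$

where $\tilde f_k$ is the law of $X$ under $p_kD\zeta_k/h_k$. From (1),

$$\tilde f_u(x)\propto f_u(x)\sum_{\substack{0\le y'<y\le3\\ y,y'\ne x}}(y-y')\sum_{j=y'}^{y-1}\frac1{\Omega_j},\qquad\Omega_j=\begin{cases}j+u,&j\ge x,\\ j+1,&j<x.\end{cases}$$

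This gives the last two rows of the table, and $\operatorname{tr}M-1=0.038\ldots$

So $J$ has a simple eigenvalue 1, and all its other eigenvalues lie in $[0,1)$. By (9), the critical eigenvalue of $J$ at $G_\varepsilon$ is $1+c\varepsilon+O(\varepsilon^2)$ with $c>0$.

**A second branch of fixed points.** Impose $(u_1,u_2)=(u,u+1)$. Then (10) consists of three equations, for $a=u,u+1,u+2$, in the unnormalized unknowns $(\beta_1,\beta_2,u)$. The first two equations imply $\beta_1+\beta_2=1$.

At $\varepsilon=0$, a kernel vector of the Jacobian of this system gives a function $g=b_1f_1+b_2f_2+b_3(\dot f_1+\dot f_2)$ with $\langle f_a,g\rangle=0$ for $a=1,2,3$. These three $f_a$ span the quadratic polynomials. So $g/f^*$ is a multiple of $(1,-3,3,-1)$, and $g=b_4(7,-27,33,-13)$. Taking second differences gives

$$b_3\,(-9,-1)/120=b_4\,(94,-106).$$

Hence $b_3=b_4=0$, and then $b_1=b_2=0$. The implicit function theorem yields a smooth branch of fixed points $\hat G_\varepsilon$ with gap one and $\hat G_0=G_0$. Since $G_\varepsilon$ has gap $1-\varepsilon$, the two branches separate at first order in $\varepsilon$.

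**Exchange of stability.** We use the center manifold theorem for maps (Carr 1981). Suppose that a smooth map has a fixed point whose eigenvalues lie on or inside the unit circle. Then it has a locally invariant $C^3$ manifold tangent to the spectral subspace of the eigenvalues on the circle. This manifold contains all nearby fixed points.

Apply the theorem with $\varepsilon$ as an additional coordinate. For each $\varepsilon$, the dynamics on the manifold have the form $y\mapsto y+y\,b(y,\varepsilon)$, where $y=0$ represents $G_\varepsilon$ and $b(0,\varepsilon)=c\varepsilon+O(\varepsilon^2)$. The point $\hat G_\varepsilon$ has coordinate $\hat y=y_1\varepsilon+O(\varepsilon^2)$ with $y_1\ne0$.

The equation $b(\hat y,\varepsilon)=0$ gives $y_1\,\partial_yb(0,0)=-c$. The multiplier at $\hat y$ is therefore $1-c\varepsilon+O(\varepsilon^2)$. The other six eigenvalues remain inside the unit circle by continuity. So $\hat G_\varepsilon$ is attracting for small $\varepsilon>0$.

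Since $\partial_yb\ne0$, we have $b>0$ strictly between $0$ and $\hat y$. The reduced map is increasing, so every orbit that starts there converges to $\hat y$. Thus the basin of $\hat G_\varepsilon$ comes arbitrarily close to $G_\varepsilon$.

**Finite samples.** For $\nu$ near $p^*$, the map $\Phi_\nu$ contracts a fixed ball around $\hat G_\varepsilon$ in a suitable norm. Its fixed point tends to $\hat G_\varepsilon$ as $\nu\to p^*$. A population orbit in the basin enters the interior of this ball after finitely many steps. By continuity, so does the sample orbit for all large $m$. ∎

## Appendix D: Proof of Theorem 3.6

If $\psi$ is affine, unbiasedness makes it a positive multiple of the score. The self-adjointness argument of Proposition 2.1(b) then shows that no mixture is repelling.

Conversely, suppose that no mixture is repelling. Fix parameters $\theta$ and $\eta$, and abbreviate $\psi(x,\theta)$ to $\psi(x)$. Use the construction of Appendix B.1 with $\theta^\circ=(\theta,\theta,\theta)$ and $\theta^\bullet=(\eta,\eta,\eta)$. The posteriors are bounded and their derivatives grow at most linearly, so we may differentiate under the integral. The proofs of Lemmas A.1 and B.1 then apply, with coordinates in place of items.

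Put $\ell_i=f_{\theta+\delta}(x_i)/f_\theta(x_i)$ and $r=\prod_if_\eta(x_i)/f_\theta(x_i)$. The rotation eigenvalue is a positive multiple of

$$\mathbb E_{\theta^\circ}\frac{[\ell,\psi]\,[\ell,x]}{(1-\gamma)(\ell_1+\ell_2+\ell_3)/3+\gamma r}.$$

For any $\epsilon>0$ and all small $\delta$, the integrand divided by $\delta^3$ is bounded by a polynomial times $e^{\epsilon\|x\|}$. By dominated convergence, the expectation equals $\frac12\delta^3F(\gamma)+o(\delta^3)$, where

$$F(\gamma)=\mathbb E_{\theta^\circ}\frac{T}{1-\gamma+\gamma r},\qquad T=[x,\psi]\,[x^2,x].$$

Both signs of $\delta$ are allowed, so $F$ vanishes on $(0,1)$. Its limit and its right derivative at $\gamma=0$ give $\mathbb E_{\theta^\circ}T=0$ and $\mathbb E_{\theta^\circ}[T(1-r)]=0$. Both passages to the limit are dominated by $2|T|(1+r)$. Hence $\mathbb E_{\theta^\bullet}T=0$.

Let $Q_\eta$ be the monic quadratic orthogonal to $1$ and $x$ under $f_\eta$. Then $T=-[x,\psi]\,[x,Q_\eta]$, and the integral Cauchy–Binet formula gives

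$$0=\mathbb E_{\theta^\bullet}T=-6\operatorname{Var}_\eta(x)\,\mathbb E_\eta[\psi Q_\eta].$$

Parametrize the family by its mean $\mu=\mathbb E_\eta x$. The function $\partial_\mu^2f_\eta/f_\eta$ is a polynomial in $x$ of degree exactly two. Differentiating $\mathbb E_\eta1=1$ and $\mathbb E_\eta x=\mu$ twice shows that it is orthogonal to $1$ and $x$. It is therefore a nonzero multiple of $Q_\eta$.

Thus $\partial_\mu^2\,\mathbb E_\eta\psi=0$ for every $\eta$, so $\mathbb E_\eta[\psi(x)-a-bx]=0$ for some constants $a,b$ and all $\eta$. By completeness of the exponential family, $\psi(x)=a+bx$ almost everywhere. ∎
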